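# External Cluster Validity Indices Without Ground Truth Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An external *cluster validity index* (CVI) has *ground truth* (GT) bias if its preference for more or fewer clusters depends on the reference partition. Lei et al. explained this effect for the Rand index, using candidates that are independent of the ground truth. Correction for chance removes it in that setting. They also saw it return for the *Adjusted Rand Index* (ARI) when the candidates are partly correct, and left this case open.

We settle whether GT bias can be removed. First, every chance-corrected index of the usual pair-counting or entropy type has GT bias, even with two ground truth subsets. The effect can fill the whole scale: splitting one cluster at random can raise the ARI, the *Adjusted Mutual Information* (AMI), and each of their Havrda–Charvat generalizations from nearly 0 to nearly 1.

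Second, we construct an explicit index with no GT bias at any sample size N ≥ 5, for any confusion probabilities between true and candidate labels. It is exactly corrected for chance, and its complement satisfies the triangle inequality. For any fixed pair of partitions, random splitting raises its expected value by at most 5/(N−1). A second index without GT bias offers monotonicity in place of the triangle inequality.

**Keywords:** External Cluster Validity Indices, Ground Truth Bias, Correction for Chance, Metrics on Partitions

## 1. Introduction

External CVIs score a candidate partition against a ground truth. Candidates usually differ in their *number of clusters* (NC), so users need to know how an index reacts to that number alone. Lei et al. [1] showed that the reaction can depend on the ground truth. On random candidates, the Rand index increases with the number of clusters (NCinc) for some ground truths, decreases (NCdec) for others, and is neutral (NCneu) in between. They named this dependence GT bias.

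The standard remedy is correction for chance [2, 3, 4], which makes an index neutral on candidates that know nothing about the ground truth. Real candidates know something. The next two examples show what can happen then.

### 1.1. Example 1 – GT bias after correction for chance

In the experiment of [1, Section 7], the candidate copies the first ground truth subset and scatters all other objects at random among c clusters. Its information about the ground truth is the same for every c. The first two rows of Table 1 give the large-sample values for the two ground truths used there. The ARI rewards the added randomness for one and penalizes it for the other.

### 1.2. Example 2 – A high score from noise

Now let one subset hold 10% of the objects, and let 900 equal subsets share the rest. Under the same protocol the ARI rises from 0.005 to 0.917, although 90% of the objects are placed at random. The *Squared Covariance Index* (SCI) introduced in this paper stays at 0.100, the fraction of the data that the candidate has recovered.

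**Table 1.** Limits of the scores as the number of objects grows.

| Ground truth distribution | c | ARI | SCI |
|---|---|---|---|
| 0.2, 0.16, three equal subsets | 1 → 14 | 0.213 → 0.271 | 0.203 → 0.200 |
| 0.2, 0.4, three equal subsets | 1 → 14 | 0.275 → 0.227 | 0.212 → 0.200 |
| 0.1, 900 equal subsets | 1 → 900 | 0.005 → 0.917 | 0.100 → 0.100 |

We ask whether a useful index can be free of GT bias for informative as well as uninformative candidates. Our contributions are:

1. A test that every chance-corrected index without GT bias must pass. The usual pair-counting and information-theoretic indices fail it (Theorem 1, Corollary 1).
2. A proof that noise can move the ARI, the AMI and every generalized AMI across their whole scale (Theorem 2).
3. Our main result: an index with exactly no GT bias that is corrected for chance, gives a metric, and tracks the misclassification error (Theorem 3).
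4. A monotone index without GT bias (Theorem 4).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 treats existing indices and Section 5 the new ones. Section 6 concludes. The proofs are in Appendix A.

## 2. Related Work

**General Bias.** Gösgens et al. [5] compare indices by properties that include maximal agreement, symmetry, distance, monotonicity and constant baseline. For binary classification measures, the last three are incompatible [6]. Warrens and van der Hoef [7] show that large clusters dominate pair-counting indices, which is the mechanism behind Example 2. Gates [8] expands indices around independence in the large-sample limit, and finds a linear term for the Rand index but none for mutual information. Our Theorem 1 shows that a linear term forces GT bias, and at finite N the AMI has one too.

**NC Bias.** Correction for chance was developed for the Rand index in [2], for mutual information in [3], and for generalized entropies in [4]. Jerdee et al. [9] correct mutual information by charging for the contingency table. The constant baseline guarantees in this literature concern candidates that are independent of the ground truth.

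**GT Bias.** Milligan and Cooper [10] noticed a reversal in the bias of the Rand index. Lei et al. [1] defined GT bias and located the reversal by means of quadratic entropy. The analysis was extended to general pair-counting indices in [5], again for independent candidates. We know of no earlier construction of an index that is provably free of GT bias on informative candidates.

**Ingredients of the Construction.** Averaging a score over objects comes from BCubed [11]. Normalizing by the larger of two clusters appears in element-centric similarity [12], and leaving an object out of its own cluster is proposed in [13]. The polynomial Q below is a multiple of the second Hahn polynomial of the Johnson scheme [14]. It is also a multiple of the unbiased squared distance covariance [15] of two binary variables. Meilă [16] compares other distances with the misclassification error.

## 3. Notation and Definitions

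### 3.1. Notation

Let U = {u_i} be the ground truth and V = {v_j} a candidate, both partitions of N objects. Write a_i = |u_i|, b_j = |v_j| and n_ij = |u_i ∩ v_j|. The class of U containing the object x is U(x). We use $y^{(2)}=y(y-1)$ and $y^{(4)}=y(y-1)(y-2)(y-3)$.

Let $\mathcal P_k$ be the set of partitions with at least two classes, all of size at least k. The *misclassification error* ME(U,V) is the fraction of objects left outside the best one-to-one matching of subsets with clusters.

An *index* is a real function S(U,V) that is unchanged when the objects are renamed. Larger values are better. It is *chance-corrected* if $E_\pi S(U,\pi V)=0$ for all U and V, where π is a uniform permutation of the objects. In adjusted indices, 0/0 is read as 0.

### 3.2. Definitions

**Definition 1.** A *generator* is an r × m stochastic matrix W. A *ground truth distribution* is a probability vector p with r positive entries. Each object independently receives a true label i with probability p_i, and then a candidate label j with probability W_ij. These labels define U and V.

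For a fixed label j, the candidate V_c is obtained by reassigning the objects with that label independently and uniformly to c new labels. We put

$$F_c=E\,S(U,V_c).$$

The label j is *informative* if column j of W is not constant.

With m = 1 we obtain the random candidates in the main experiments of [1]. Examples 1 and 2 use j = 2 and the generator W\* that sends true label 1 to candidate label 1 and every other true label to candidate label 2.

**Definition 2.** The *NC status* between c and c′ > c is NCinc, NCneu or NCdec according as $F_{c'}-F_c$ is positive, zero or negative. An index has *GT bias* if, for some W, j, c and c′, two ground truth distributions give different statuses.

This is the notion of [1], with the method of producing candidates made explicit and allowed to be any generator. We also use a notion that needs no sampling model.

**Definition 3.** A *blind refinement* of V is a random refinement of V whose law is invariant under permutations of the objects within each cluster of V.

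## 4. GT Bias of Existing Indices

### 4.1. A Test for GT Bias

Correction for chance makes an index orthogonal to the constants. Freedom from GT bias requires more.

**Theorem 1.** *If a chance-corrected index S has no GT bias, then*

$$E_\pi\big[S(U,\pi V)\,|u_i\cap\pi v_j|\big]=0\quad\text{for all }U,V,i,j.\tag{1}$$

*If (1) fails for a partition U with r subsets, then some generator with r rows gives NCinc for one ground truth distribution and NCdec for another.*

**Corollary 1.** *Let N ≥ 3 and let S be chance-corrected. Suppose that, for fixed marginals, S is a strictly increasing function of $\sum_{ij}\phi(n_{ij})$, with φ strictly convex. Then S has GT bias, already for r = 2.*

Taking φ(y) = y² covers the ARI and Hubert's Γ. Taking φ(y) = y log y covers the usual normalizations of the AMI and the standardized mutual information.

### 4.2. The Size of the Bias

For β > 0 and β ≠ 1, the adjusted index of order β is [4]

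$$\mathrm{AMI}_\beta=\frac{\sum n_{ij}^\beta-E_\pi\sum n_{ij}^\beta}{\frac12\big(\sum a_i^\beta+\sum b_j^\beta\big)-E_\pi\sum n_{ij}^\beta}.$$

Here AMI₂ is the ARI, and the limit AMI₁ is the AMI.

**Theorem 2.** *Let β > 0 and ε > 0, and use the generator W\*. One can choose r, p, j and c, depending on N, so that every subset has expected size tending to infinity and*

$$\Pr\big(\mathrm{AMI}_\beta(U,V_1)<\varepsilon\ \text{ and }\ \mathrm{AMI}_\beta(U,V_c)>1-\varepsilon\big)\to1\qquad(N\to\infty).$$

For β = 1, the ground truth in the proof is unbalanced and has small subsets. This is the setting for which [4] recommends the AMI.

### 4.3. A Necessary Restriction

**Proposition 1.** *Let N ≥ 4. Suppose that S(U,V) ≤ S(U,U) for all U and V, with strict inequality whenever V ≠ U and U has between 2 and N−1 subsets. Then S has GT bias.*

This covers unadjusted indices such as the Jaccard index, normalized mutual information and BCubed. The cause is that random splitting reproduces singleton subsets at no cost. An index without GT bias must therefore give up maximal agreement on some ground truths. Ours do so only for ground truths that are trivial or contain very small subsets.

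## 5. Indices Without GT Bias

### 5.1. A Similarity Between Sets

Let Ω have n ≥ 4 elements. Call a subset *regular* if its size lies in [2, n−2]. For A, B ⊆ Ω with a = |A|, b = |B| and t = |A ∩ B|, define

$$Q(A,B)=(n-1)(n-2)\,t^{(2)}-2(n-1)(a-1)(b-1)\,t+a^{(2)}b^{(2)}.\tag{2}$$

Theorem 1 suggests this choice: Q is the quadratic in t that is orthogonal to both 1 and t under the hypergeometric law. For regular A and B put

$$\sigma(A,B)=\frac{Q(A,B)}{\max(a,b)^{(2)}\,\big(n-\min(a,b)\big)^{(2)}},\tag{3}$$

and put σ(A,B) = 0 otherwise.

**Lemma 1.**

(a) *Q(A,B) is an inner product of vectors attached to A and B. It is unchanged if either set is complemented. Moreover $Q(A,A)=a^{(2)}(n-a)^{(2)}$, and Q(A,B) = 0 unless both sets are regular.*

(b) *If B is uniform among the sets of a given size, then E Q(A,B) = 0.*

(c) *If b ≥ 2 and B′ is a uniform k-subset of B, then $E\,Q(A,B')=Q(A,B)\,k^{(2)}/b^{(2)}$.*

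(d) *Suppose the pairs $(1_A(y),1_B(y))$, y ∈ Ω, are i.i.d., and the two coordinates have covariance δ. Let a\*, b\* count the members of A, B among n−4 fixed elements. Then for every function h,*

$$E\big[Q(A,B)\,h(a,b)\big]=n^{(4)}\,\delta^2\,E\,h(2+a^*,2+b^*).$$

**Lemma 2.** *Let B′ be a uniform k-subset of B. If A or B is not regular, then E σ(A,B′) = 0. If both are regular, then*

$$E\,\sigma(A,B')=\frac{w(a,k)}{w(a,b)}\,\sigma(A,B),\qquad w(a,k)=\frac{k^{(2)}}{\max(a,k)^{(2)}\,(n-\min(a,k))^{(2)}}.$$

*The function w(a,·) is nondecreasing and is constant for k ≥ a. For regular A and B, the expectation of σ(A,B) is unchanged when B is replaced by a uniform subset or superset whose size lies between a and b.*

**Lemma 3.** *For all A, B, C ⊆ Ω,*

$$-5/n\le\sigma(A,B)\le1,\qquad \sigma(A,B)+\sigma(B,C)\le1+\sigma(A,C).$$

*We have σ(A,B) = 1 exactly when A = B is regular, or when A and B are complementary sets of size n/2.*

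### 5.2. The Squared Covariance Index

For an object x, let Ω be the set of the other n = N−1 objects. Put $A_x=U(x)\setminus\{x\}$ and $B_x=V(x)\setminus\{x\}$. Define

$$\mathrm{SCI}(U,V)=\frac1N\sum_x\sigma(A_x,B_x).\tag{4}$$

An object in cell (i,j) has (a,b,t) = (a_i−1, b_j−1, n_ij−1), so (4) takes O(N) operations. If the cell, row and column proportions tend to p_ij, p_i and q_j, with 0 < p_i, q_j < 1, then

$$\mathrm{SCI}\to\sum_{ij}p_{ij}\left(\frac{p_{ij}-p_iq_j}{\max(p_i,q_j)-p_iq_j}\right)^2.$$

**Theorem 3.** *Let N ≥ 5.*

1. *SCI has no GT bias. For every W, j and p, the sequence F_c is strictly decreasing if j is informative, and constant otherwise.*
2. *For all U and V and every blind refinement V′ of V,*
$$E\,\mathrm{SCI}(U,V')\le\mathrm{SCI}(U,V)+\frac5{N-1}.$$
3. *SCI is symmetric and chance-corrected.*
4. *SCI(U,V) ≤ 1, with equality if and only if $U=V\in\mathcal P_3$. The function 1 − SCI satisfies the triangle inequality on all partitions, so it is a metric on $\mathcal P_3$.*
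5. *If all subsets of U have sizes in [3, N/3], then for every V,*
$$\tfrac34\,\mathrm{ME}(U,V)\le1-\mathrm{SCI}(U,V)\le14\,\mathrm{ME}(U,V).$$

By part 1, neither the number nor the sizes of the subsets affect the NC status. Part 2 contrasts with Theorem 2, where the gain from noise approaches 1. Part 5 shows that SCI still separates good candidates from bad ones, with constants that do not depend on the numbers of clusters.

Two features of the theorem are forced by correction for chance, which gives the all-singletons candidate the score 0. First, F_c cannot always be constant, since splitting every label ever more finely would then give even a perfect generator the expected score 0. Second, the additive term in part 2 cannot be dropped. Refining to singletons would give S ≥ 0, and a nonnegative index with mean zero vanishes.

### 5.3. A Monotone Index

Following [5], call V′ ≠ V an *improvement* of V if V′ agrees with U on every pair of objects on which V does. We do not claim that SCI rewards every improvement, because it gives some credit to negative association. A second index does reward improvements.

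Take Ω to be all N objects, and define the *adjusted BCubed* index by

$$\mathrm{ABC}(U,V)=\frac{R(U,V)+R(V,U)}2,\qquad R(U,V)=\frac1{N(N-2)}\sum_{u_i,\,v_j\text{ regular}}\frac{Q(u_i,v_j)}{(a_i-1)(N-b_j)}.$$

On $\mathcal P_2$, R(U,V) is the average over objects of a chance-adjusted recall; see (9).

**Theorem 4.** *Let N ≥ 4. Parts 1 and 3 of Theorem 3 hold for ABC. If $U\in\mathcal P_2$, then ABC(U,V) ≤ 1 for every V, with equality if and only if V = U. If $U,V,V'\in\mathcal P_2$ and V′ is an improvement of V, then ABC(U,V′) > ABC(U,V).*

## 6. Conclusions

The behaviour of the ARI reported in [1] is shared by every chance-corrected index of the usual pair-counting or entropy type. For the ARI and the AMI, it can turn a score near 0 into a score near 1. GT bias can nevertheless be removed exactly, at finite sample size, while keeping symmetry, correction for chance, and either the triangle inequality or monotonicity.

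The two new indices recognize perfect agreement when all subsets have at least three objects (SCI) or two objects (ABC). Proposition 1 shows that some restriction on maximal agreement is unavoidable. Our results concern clusters added at random. Splits that use features of the data may carry information and can rightly raise the score. How the new indices rank the output of real algorithms remains to be studied.

## Appendix A. Proofs

**Proof of Theorem 1.** Suppose (1) fails for a cell (i,j) of partitions with r and m classes. Let q be a positive probability vector of length m. Let $W^\varepsilon$ have all rows equal to q, except for row i, which is $(1-\varepsilon)q+\varepsilon\mathbf e_j$. This is a generator for small |ε|. Differentiating the likelihood gives

$$\frac{d}{d\varepsilon}E\,S\Big|_{\varepsilon=0}=E\big[S\,(n_{ij}/q_j-a_i)\big]=E[S\,n_{ij}]/q_j.$$

The expectations on the right are for independent labels. Given the marginals, such labels follow the permutation model, which is why E[S a_i] = 0.

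Conditioning on the marginals also shows that E[S n_ij] is a polynomial, homogeneous in p and in q, whose coefficients are positive multiples of the quantities in (1). One coefficient is nonzero. We may therefore fix positive p and q at which the derivative is nonzero.

Split the labels 1, …, m one after another, each into c parts. Let $G_l(\varepsilon)$ be the expected score after l labels have been split. It is a polynomial of degree at most N, and G_l(0) = 0. As c → ∞, the final candidate consists of singletons with probability tending to 1. Hence G_m(ε) → 0 on an interval around 0, and so $G_m'(0)\to0$. Since $G_0'(0)\ne0$, there are c and l with

$$D_i:=G_l'(0)-G_{l-1}'(0)\ne0.$$

Define D_k in the same way, perturbing row k instead of row i. Perturbing all rows together keeps the labels independent, so $\sum_kD_k=0$. Choose k with D_k D_i < 0.

Let W be $W^\varepsilon$ with its first l−1 labels split, and consider splitting label l. Under p we have F_c − F_1 = εD_i + O(ε²). Exchanging p_i and p_k has the same effect as perturbing row k instead, and gives εD_k + O(ε²). For small ε > 0 the signs are opposite. ∎

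**Proof of Corollary 1.** Let U have two subsets of different sizes, and let V = {v_1, v_2} with v_2 = {x}. If x ∈ u_i, then Σφ(n_kl) equals a constant plus φ(a_i−1) − φ(a_i). By strict convexity, S takes different values for x ∈ u_1 and for x ∈ u_2. Their weighted mean is zero, so neither is zero. The left side of (1) for the cell (1,2) is a_1/N times the first value. Theorem 1 applies. ∎

**Proof of Theorem 2.** First let β ≠ 1, and fix r, p and c. Let X, Y and Z be the sums of the β-th powers of the row, column and cell probabilities. By the law of large numbers, applied also to the permutation model,

$$\mathrm{AMI}_\beta\to\frac{Z-XY}{\frac12(X+Y)-XY}\quad\text{in probability}.\tag{5}$$

The denominator is nonzero, because X and Y are both below 1 or both above 1. For c = 1 we have Z = X.

*Case β > 1.* Take p_1 = α, the other p_i equal, and j = 2. As r → ∞, X → α^β. For c = 1 we have Y = α^β + (1−α)^β, so (5) is below ε when α is small and r is large. For c = r−1, all of X, Y and Z tend to α^β as r → ∞, so (5) tends to 1.

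*Case β < 1.* Take p uniform and j = 1, so that $X=r^{1-\beta}$. For c = 1, (5) equals (Y−1)/(Y − 1/2 − Y/(2X)), where $Y=r^{-\beta}+(1-1/r)^\beta$. This tends to 0 as r → ∞. For fixed r and c → ∞, both Y and Z equal $r^{-\beta}c^{1-\beta}+O(1)$. Then (5) tends to (X−1)/(X−1/2), which exceeds 1−ε for large r.

*Case β = 1.* Fix γ ∈ (0,1). Take p_1 = 1/2, the other p_i equal, j = 2, and $r-1=c=\lceil N^{1-\gamma}\rceil$. By Chernoff and union bounds, with probability tending to 1 the common class u_1 has size in [N/3, 2N/3], and every other class of U and V_c has size at most N^γ. Assume this event.

The mutual information of U with V_1, or with any permutation of V_1, is at most log 2. The entropy of U tends to infinity. Hence AMI(U,V_1) → 0.

Next, $1-\mathrm{AMI}(U,V)=\mathrm{VI}(U,V)/E_\pi\mathrm{VI}(U,\pi V)$, where the variation of information is

$$\mathrm{VI}(U,V)=\frac1N\sum_x\left[\log\frac{|U(x)|}{|U(x)\cap V(x)|}+\log\frac{|V(x)|}{|U(x)\cap V(x)|}\right].$$

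All terms are nonnegative, and VI(U,V_c) ≤ 2γ log N. An object that lies in exactly one of u_1 and πu_1 has a bracket of at least $\log(N^{1-\gamma}/3)$ in VI(U,πV_c). The expected fraction of such objects is at least 4/9. Therefore

$$1-\mathrm{AMI}(U,V_c)\le\frac{9\gamma}{2(1-\gamma)}+o(1),$$

and it suffices to take γ small. ∎

**Proof of Proposition 1.** Use W\* with j = 2 and c = r−1. Let p_1 = 1/2 and let the other p_i be equal. As r → ∞, with probability tending to 1 both U and V_c equal the partition U\* made of u_1 and singletons. So F_c − F_1 tends to E[S(U\*,U\*) − S(U\*,V_1)]. This is positive, since 2 ≤ |u_1| ≤ N−2 has positive probability.

Fix r ≥ 3 with F_c > F_1, and let p tend to (1/2, 1/2, 0, …, 0). In the limit V_1 = U, so F_c − F_1 becomes negative. ∎

**Proof of Lemma 1.** For a quadruple of distinct elements put

$$f_A(y_1,z_1,y_2,z_2)=\big(1_A(y_1)-1_A(z_1)\big)\big(1_A(y_2)-1_A(z_2)\big).$$

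We claim that

$$Q(A,B)=\tfrac14\sum f_Af_B,\tag{6}$$

where the sum is over all $n^{(4)}$ quadruples. The product f_A f_B is unchanged by swapping y_1 with z_1, or y_2 with z_2. So the right side is the sum of f_B over the quadruples with y_1, y_2 ∈ A and z_1, z_2 ∉ A. That sum is

$$t^{(2)}(n-a)^{(2)}-2t(b-t)(a-1)(n-a-1)+a^{(2)}(b-t)^{(2)}.$$

Substituting $t(b-t)=(b-1)t-t^{(2)}$ and $(b-t)^{(2)}=b^{(2)}-2(b-1)t+t^{(2)}$ gives (2).

(a) This follows from (6) and the last display, since $f_{A^c}=f_A$, and f_A = 0 when A is not regular.

(b) Swapping y_1 and z_1 preserves the law of B and changes the sign of f_B.

(c) Each value of f_B is a signed sum of products 1_B(y)1_B(y′) with y ≠ y′. Passing to B′ multiplies each product by $k^{(2)}/b^{(2)}$ in expectation.

(d) If f_A f_B ≠ 0, then exactly two elements of the quadruple lie in A and exactly two lie in B. In that term we may replace h(a,b) by h(2+a\*, 2+b\*), with the counts taken on the other n−4 elements. These counts are independent of the quadruple, and E[f_A f_B] = (2δ)². ∎

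**Proof of Lemma 2.** The two formulas follow from Lemma 1(a) and (c). For k ≤ a we have $w(a,k)=k^{(2)}/\big(a^{(2)}(n-k)^{(2)}\big)$, which is nondecreasing. For k ≥ a we have $w(a,k)=1/(n-a)^{(2)}$. This proves the last claim for subsets. The claim for supersets follows because $\sigma(A^c,B^c)=\sigma(A,B)$. ∎

**Proof of Lemma 3.** For regular sets with a ≥ b, the Cauchy–Schwarz inequality gives

$$|Q(A,B)|\le\sqrt{a^{(2)}(n-a)^{(2)}\,b^{(2)}(n-b)^{(2)}}\le a^{(2)}(n-b)^{(2)}.$$

The second inequality is strict if a > b. Hence |σ| ≤ 1, and σ = 1 requires equal sizes. The bound |σ| ≤ 1 also proves the triangle inequality when one of A, B, C is not regular, since two of its three σ terms then vanish. Assume from now on that all sets are regular.

*Step 1: reduction to equal sizes.* Let k be the median of the three sizes. Replace a largest set by a uniform k-subset, and then a smallest set by a uniform k-superset. By Lemma 2, all three values of σ are preserved in expectation. It is therefore enough to prove the triangle inequality for sets of a common size k. The same reduction applies to the lower bound. By complementing all sets, we may assume 2 ≤ k ≤ n/2.

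Put ℓ = n−k and

$$\Delta=n-2k,\qquad e=\frac{(k-1)\Delta}{2k-2+\Delta}\in[0,\Delta],\qquad L=k+e=1+\frac{2(k-1)(\ell-1)}{n-2}.$$

Let d = |A∖B| ∈ [0,k]. Applying (2) to A and B^c gives

$$1-\sigma(A,B)=K\,g(d),\qquad g(d)=d(L-d),\qquad K=\frac{(n-1)(n-2)}{k^{(2)}\ell^{(2)}}.\tag{7}$$

Thus σ = 1 exactly when d = 0 or d = k = L. The latter means that k = n/2 and B = A^c.

*Step 2: the lower bound.* Let μ = (k−1)²/(n−2), so that μ ≤ ℓ/2. Then

$$Q=(n-1)(n-2)\big(t^{(2)}-2\mu t\big)+k^2(k-1)^2.$$

For every integer t ≥ 0,

$$t^{(2)}-2\mu t+\mu^2+2\mu=(t-1-\mu)^2+t-1\ge0.$$

Hence

$$Q\ge(k-1)^2\big[k^2-(n-1)(\mu+2)\big]=-(k-1)^2(2\ell-1+\mu).$$

Since (k−1)/k ≤ (ℓ−1)/ℓ, we get σ ≥ −(2ℓ+μ)/ℓ² ≥ −5/(2ℓ) ≥ −5/n.

*Step 3: an auxiliary inequality.* We claim that

$$g(d)\le2g(e)\quad\text{for all integers }0\le d\le\min(\Delta,k).\tag{8}$$

Indeed g(e) = ek, and d ≤ Δ gives e ≥ (k−1)d/(2k−2+d). Therefore

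$$2g(e)-g(d)=e(2k-d)-d(k-d)\ge\frac{d^2(d-1)}{2k-2+d}\ge0.$$

*Step 4: the triangle inequality.* Let d_1 = |A∖B|, d_2 = |B∖C| and d_3 = |A∖C|. These are half the sizes of the three symmetric differences, so they satisfy the triangle inequalities. Each element lies in at most two of the symmetric differences, so d_1 + d_2 + d_3 ≤ n. By (7) we must show that g(d_3) ≤ g(d_1) + g(d_2).

Write ‖d‖ = min(d, L−d), so that g(d) = g(‖d‖). The function y ↦ g(min(y, L/2)) is concave, nondecreasing and zero at 0, and hence subadditive. So the claim holds whenever ‖d_3‖ ≤ ‖d_1‖ + ‖d_2‖.

- If d_1, d_2 ≤ L/2, this follows from d_3 ≤ d_1 + d_2.
- If d_1 > L/2 ≥ d_2, it follows from L − d_3 ≤ (L − d_1) + d_2. The case d_2 > L/2 ≥ d_1 is symmetric.

It remains to treat d_1, d_2 > L/2. Put t_i = k − d_i ≥ 0 for i = 1, 2. Then

$$t_i+e=L-d_i<L/2,\qquad g(d_i)=g(t_i+e),\qquad d_3\le t_1+t_2+\Delta.$$

If d_3 ≤ Δ, then (8) gives g(d_3) ≤ 2g(e) ≤ g(t_1+e) + g(t_2+e).

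If d_3 > Δ, then Δ < k, so (8) gives g(Δ) ≤ 2g(e). Write d_3 = Δ + s_1 + s_2 with 0 ≤ s_i ≤ t_i. Since g is concave and e ≤ Δ,

$$g(d_3)-g(\Delta)\le\big[g(e+s_1)-g(e)\big]+\big[g(e+s_2)-g(e)\big].$$

Thus g(d_3) ≤ g(e+s_1) + g(e+s_2) ≤ g(e+t_1) + g(e+t_2). ∎

**Proof of Theorem 3.**

*Part 1.* The objects are exchangeable, so F_c is the expected term in (4) of one fixed object x. If the candidate label of x is not j, this term does not depend on c.

Suppose x has labels (i,j), which happens with probability p_i W_ij. Among the other n objects, let A be those with true label i, and let B be those with candidate label j before the split. Their indicator pairs are i.i.d. with covariance

$$\delta_{ij}=p_i(W_{ij}-q_j),\qquad q_j=\sum_kp_kW_{kj}.$$

After the split, each element of B stays with x independently with probability 1/c. By Lemma 2, the expected term of x given A and B is Q(A,B) h_c(a,b), where

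$$h_c(a,b)=\frac{E\,w\big(a,\mathrm{Bin}(b,1/c)\big)}{b^{(2)}}$$

for 2 ≤ a, b ≤ n−2, and h_c = 0 otherwise. Lemma 1(d) now gives

$$F_c=\text{const}+n^{(4)}\sum_ip_iW_{ij}\,\delta_{ij}^2\;E\,h_c(2+a_i^*,2+b^*).$$

The constant and the laws of the counts $a_i^*,b^*$ do not depend on c. Both arguments of h_c lie in [2, n−2].

On that range h_c is strictly decreasing in c, because w(a,·) is nondecreasing and w(a,1) < w(a,2). If column j is constant, then every δ_ij is zero and F_c is constant. Otherwise its largest entry satisfies W_ij > q_j > 0, so F_c is strictly decreasing.

*Part 2.* Let $B'_x=V'(x)\setminus\{x\}$. Given its size, it is a uniform subset of B_x. By Lemma 2, $E\,\sigma(A_x,B_x')=\lambda_x\,\sigma(A_x,B_x)$ for some λ_x ∈ [0,1]. The gain is −(1−λ_x)σ(A_x,B_x), which is at most 5/n by Lemma 3. Now average over x.

*Part 3.* Symmetry is clear from (2) and (3). Under a uniform permutation of V, the set B_x is uniform given its size. Apply Lemma 1(b).

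*Part 4.* The upper bound and the triangle inequality follow by averaging Lemma 3 over x. If $U=V\in\mathcal P_3$, then every A_x is regular and SCI = 1.

Conversely, let SCI(U,V) = 1. Then every term equals 1, so |U(y)| = |V(y)| for all y. Suppose some B_x is the complement of A_x. Then U(x) and V(x) have size (N+1)/2 and meet only in x. For y ∈ A_x, the cluster V(y) also has size (N+1)/2 and is disjoint from V(x), which is impossible. So A_x = B_x is regular for all x, which means $U=V\in\mathcal P_3$.

*Part 5.* Here 2 ≤ |A_x| ≤ n/3. For such a set A and any B, put η = 1 − t/max(a,b). We claim that

$$\tfrac34\,\eta\le1-\sigma(A,B)\le3\eta.$$

If B is not regular, then σ = 0 and 1/2 ≤ η ≤ 1, so the claim holds. Otherwise shrink the larger set at random to the size k = min(a,b) ≤ n/3. This preserves both σ and η in expectation, so we may assume equal sizes. Then η = d/k, and (7) gives 1 − σ = η·Kk(L−d). For 1 ≤ d ≤ k,

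$$\frac34\le1-\frac{k^{(2)}}{\ell^{(2)}}=Kk(L-k)\le Kk(L-d)\le Kk(L-1)=\frac{2(n-1)}{\ell}\le3.$$

The first equality is (7) for disjoint sets. The case d = 0 is trivial, so the claim follows.

Let M_ij = max(a_i,b_j) ≥ 3. An object in cell (i,j) has η = (M_ij − n_ij)/(M_ij − 1). The average of η over the objects therefore lies between 1 − T and (3/2)(1 − T), where

$$T=\frac1N\sum_{ij}\frac{n_{ij}^2}{M_{ij}}.$$

The matrix (n_ij/M_ij) has row and column sums at most 1, so it is a convex combination of matchings. Hence T ≤ 1 − ME.

On an optimal matching, $\sum M_{ij}\le\sum(a_i+b_j-n_{ij})\le N(1+\mathrm{ME})$. The Cauchy–Schwarz inequality then gives T ≥ (1−ME)²/(1+ME) ≥ 1 − 3ME. Combining these bounds yields (3/4)ME ≤ 1 − SCI ≤ 13.5 ME. ∎

**Proof of Theorem 4.** Write $\mathrm{ABC}=\sum Q(u_i,v_j)\,\omega(a_i,b_j)$, summed over regular classes, with

$$\omega(a,b)=\frac1{2N(N-2)}\left[\frac1{(a-1)(N-b)}+\frac1{(b-1)(N-a)}\right].$$

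Symmetry is clear, and Lemma 1(b) gives correction for chance.

*No GT bias.* Split v_j into c random parts. By Lemma 1(a) and (c), their expected total contribution against u_i is Q(u_i,v_j) h_c(a_i,b_j), which is zero unless both classes are regular. For regular sizes,

$$h_c(a,b)=\frac{c}{b^{(2)}}\sum_{k=2}^b\Pr\big(\mathrm{Bin}(b,1/c)=k\big)\,k^{(2)}\omega(a,k)=\frac{E\,\psi\big(\mathrm{Bin}(b-1,1/c)\big)}{b-1}.$$

Here ψ(0) = 0, and for y ≥ 1,

$$\psi(y)=y\,\omega(a,y+1)=\frac1{2N(N-2)}\left[\frac{y}{(a-1)(N-1-y)}+\frac1{N-a}\right].$$

Since ψ is strictly increasing, h_c is strictly decreasing in c. Lemma 1(d) with n = N gives

$$F_c=\text{const}+N^{(4)}\sum_i\delta_{ij}^2\,E\,h_c(2+a_i^*,2+b^*),$$

and we conclude as in part 1 of Theorem 3.

*A formula by objects.* Let U and V each have at least two classes. Suppose U has s singletons, of which s_j lie in v_j. By Lemma 1(a), the sum defining R may be extended to all j and all i with a_i ≥ 2. From (2),

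$$\sum_{i:\,a_i\ge2}\frac{Q(u_i,v_j)}{a_i-1}=(N-2)\Big[(N-1)\sum_{i:\,a_i\ge2}\frac{n_{ij}^{(2)}}{a_i-1}-(b_j-1)(b_j-s_j)\Big]+(b_j-1)(Ns_j-sb_j).$$

Hence $R(U,V)=\frac1N\sum_x\rho_x$, where an object in a cell (i,j) with a_i ≥ 2 has

$$\rho_x=1-\frac{(N-1)(a_i-n_{ij})}{(a_i-1)(N-b_j)}.\tag{9}$$

With θ_j = (b_j−1)/(N−b_j), a singleton of U that lies in v_j has

$$\rho_x=\frac{N\theta_j-\sum_lb_l\theta_l}{N-2}\le\frac{b_j-1}{N-2}.\tag{10}$$

*Maximal agreement.* Let $U\in\mathcal P_2$. If V has one cluster, then ABC = 0. Otherwise (9) gives R(U,V) ≤ 1, with equality exactly when U refines V. Now exchange the roles of U and V in (9) and (10), and use a_i ≤ N−2. This gives R(V,U) ≤ 1, with equality exactly when V has no singletons and refines U. Both equalities hold if and only if V = U.

*Monotonicity.* For an object x, let t, d, d̄ and z count the other objects that lie in both A_x and B_x, in A_x only, in B_x only, and in neither. On $\mathcal P_2$, (9) gives

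$$\mathrm{ABC}=1-\frac{N-1}{2N}\sum_x\left[\frac1{t+d}\cdot\frac d{d+z}+\frac1{\bar d+z}\cdot\frac{\bar d}{\bar d+t}\right].$$

The positive numbers t+d and d̄+z depend only on U. An improvement can only move counts from d to t and from d̄ to z, so neither term in the bracket increases. For some x, at least one count moves.

Suppose d̄ decreases. If the new t is positive, the second term strictly decreases. If the new t is zero, then d > 0 is unchanged and z increases, so the first term strictly decreases. The case where d decreases is symmetric. ∎

## References

[1] Y. Lei, J. C. Bezdek, S. Romano, N. X. Vinh, J. Chan, J. Bailey, Ground truth bias in external cluster validity indices, Pattern Recognition 65 (2017); arXiv:1606.05596.

[2] L. Hubert, P. Arabie, Comparing partitions, Journal of Classification 2 (1985).

[3] N. X. Vinh, J. Epps, J. Bailey, Information theoretic measures for clusterings comparison: variants, properties, normalization and correction for chance, JMLR 11 (2010).

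[4] S. Romano, N. X. Vinh, J. Bailey, K. Verspoor, Adjusting for chance clustering comparison measures, JMLR 17 (2016).

[5] M. Gösgens, A. Tikhonov, L. Prokhorenkova, Systematic analysis of cluster similarity indices: how to validate validation measures, ICML (2021).

[6] M. Gösgens, A. Zhiyanov, A. Tikhonov, L. Prokhorenkova, Good classification measures and how to find them, NeurIPS (2021).

[7] M. J. Warrens, H. van der Hoef, Understanding partition comparison indices based on counting object pairs, arXiv:1901.01777.

[8] A. J. Gates, Unifying information-theoretic and pair-counting clustering similarity, arXiv:2511.03000.

[9] M. Jerdee, A. Kirkley, M. E. J. Newman, Normalized mutual information is a biased measure for classification and community detection, arXiv:2307.01282.

[10] G. W. Milligan, M. C. Cooper, A study of the comparability of external criteria for hierarchical cluster analysis, Multivariate Behavioral Research 21 (1986).

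[11] A. Bagga, B. Baldwin, Entity-based cross-document coreferencing using the vector space model, COLING-ACL (1998).

[12] A. J. Gates, I. B. Wood, W. P. Hetrick, Y.-Y. Ahn, Element-centric clustering comparison unifies overlaps and hierarchy, Scientific Reports 9 (2019).

[13] R. van Heusden, J. Kamps, M. Marx, BCubed revisited: elements like me, ICTIR (2022).

[14] P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Research Reports Supplements 10 (1973).

[15] G. J. Székely, M. L. Rizzo, Partial distance correlation with methods for dissimilarities, Annals of Statistics 42 (2014).

[16] M. Meilă, Local equivalences of distances between clusterings: a geometric perspective, Machine Learning 86 (2012).
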